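# Nested Signal Temporal Logic Control up to a Tolerance without a Disturbance Bound: The Critical Growth Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier and funnel controllers can enforce some signal temporal logic (STL) tasks without knowing a bound on the disturbance. However, they rely on special actuation structures, and they leave open when the bound is needed and how much input its absence costs. This paper studies both questions for Lipschitz control-affine systems of dimension $n\ge2$ with additive disturbances, on a bounded workspace, under arbitrarily nested STL formulas. Let $J(D)$ be the least input magnitude that enforces the task when the disturbance bound $D$ is known. We prove that if $J(D)=o(D^{n/(n-1)})$ along some sequence $D\to\infty$, then one feedback controller enforces the task against all bounded disturbances, up to any prescribed positive tolerance in space and timing. It uses the state and the input matrix, but neither the drift nor a disturbance bound. Its input grows linearly with the actual disturbance, and any slope above $\liminf J(D)/D$ can be attained. The exponent is sharp: in every dimension $n\ge2$, some system and safety task have $J(D)\le D^{n/(n-1)+o(1)}$, yet the task cannot be enforced without the bound, even up to a fixed tolerance. The timing tolerance is also needed: with exact time windows, the bound can be indispensable even when $J(D)=O(D)$.

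## I. INTRODUCTION

Signal temporal logic (STL) [1] expresses requirements on continuous-time trajectories. Nesting its temporal operators gives recurrence, dwell and response tasks, which are common in robotics.

Control barrier functions (CBFs) were first applied to non-nested STL formulas [2]. Nested formulas have since been treated with trees of reachable sets [3], with time-varying polyhedra for linear systems [4], and with operators on reachability value functions [5]. The designs in [3]–[5] use disturbance-free models.

Peng, Yan, Ze, Wang and Pan [6] ask for more: a nested task should be enforced against disturbances whose bound is unknown. They combine a recursively designed CBF with a reference model and an adaptive quadratic program. Their guarantee presupposes that this program stays feasible, so it does not identify the systems and tasks for which the goal is attainable.

Funnel and prescribed performance controllers [7], [8] also need no disturbance bound, and they have been connected to STL [9] and to CBFs [10]. They assume a rank or relative-degree structure. Without such structure, finite abstractions are approximately complete for linear-time specifications of discrete-time systems when the bound is known [11]. The least input needed for a temporal logic task at a given disturbance level is studied in [12]. To our knowledge, no earlier result compares controllers with and without the bound for general nonlinear systems and tasks.

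We make this comparison for Lipschitz control-affine systems with additive disturbances on a bounded workspace. No rank, matching or relative-degree condition is imposed, and the formula may have any nesting and an unbounded horizon. The contributions are the following.

- Suppose that inputs smaller than $\kappa D$ enforce the task at a *single* known level $D\ge C(1+\kappa)^{n-1}$, where $C$ depends on the system, the task and a tolerance $\delta$. Then one barrier controller enforces the $\delta$-relaxed task at *every* level, with asymptotic gain at most $(1+\delta)\kappa$ (Theorem 1). For $n\ge2$, any input growth $o(D^{n/(n-1)})$ with a known bound therefore gives linear growth for the relaxed task without the bound (Corollary 1).
- The exponent $n/(n-1)$ cannot be increased in any dimension $n\ge2$ (Theorem 2).
- The relaxation of the time windows cannot be omitted, even for a planar system and a formula that uses only the operators allowed in [6] (Theorem 3).

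The idea is that rescaling time turns a large disturbance into a unit disturbance acting over longer windows. A finite game cannot distinguish long windows from very long ones, and counting its states gives the exponent. Besides abstractions and funnel gains, the proof borrows control with a guide from Krasovskii and Subbotin [13]. It also replaces time bounds by counts of blocks, as in the alternating color technique [14], [15].

Section II formulates the problem. Section III constructs the controller and proves the positive results. Section IV gives the two counterexamples, and Section V concludes.

**Notation**: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_\infty$ is the essential supremum of the norm of a signal. We write $r_+=\max\{r,0\}$ and set $\inf\emptyset=\infty$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Signal Temporal Logic

Formulas are written in negation normal form:
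$$\phi::=\top\mid\bot\mid\mu\mid\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2\mid\phi_1\mathbf U_I\phi_2\mid\phi_1\mathbf R_I\phi_2 .$$
Each predicate $\mu$ has a function $h_\mu:\mathbb R^n\to\mathbb R$, and a negated predicate is represented by $-h_\mu$. A window is $I=[a,b]\cap\mathbb R$ with $0\le a<\infty$ and $0<b\le\infty$. It is empty if $a>b$. Operators with window $[0,0]$ are Boolean and are omitted.

A *task* is a formula together with a workspace radius $R_0$. Boolean operators have their usual meaning, and:

- $(x,t)\models\mu$ if $h_\mu(x(t))\ge0$ and $\|x(t')\|\le R_0$ for all $t'\le t$;
- $(x,t)\models\phi_1\mathbf U_I\phi_2$ if, for some $t'\in t+I$, $\phi_2$ holds at $t'$ and $\phi_1$ holds throughout $[t,t']$;
- $(x,t)\models\phi_1\mathbf R_I\phi_2$ if, for every $t'\in t+I$, $\phi_2$ holds at $t'$ or $\phi_1$ holds somewhere in $[t,t']$.

As usual, $\mathbf F_I\phi=\top\mathbf U_I\phi$ and $\mathbf G_I\phi=\bot\mathbf R_I\phi$. For trajectories that stay in the workspace, this is the standard semantics. After an exit, all predicates count as false.

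**Definition 1 (Relaxed task).** For $\delta\in(0,1/2]$, the task $\phi^\delta$ is obtained by replacing $h_\mu$ by $h_\mu+\delta$, $R_0$ by $R_0+\delta$, and each window $I=[a,b]$ by
$$I^\delta=\begin{cases}[(1-\delta)a,\,(1+\delta)b]&\text{for }\mathbf U,\\ [(1+\delta)a,\,(1-\delta)b]&\text{for }\mathbf R.\end{cases}$$

The task $\phi^\delta$ becomes weaker as $\delta$ grows.

### B. System Model and Strategies

As in [6], the system is
$$\dot x=f(x)+g(x)u+d,\qquad x(0)=x_0,\tag{1}$$
with $x,d\in\mathbb R^n$ and $u\in\mathbb R^m$. We take $\|x_0\|\le R_0$.

**Definition 2 (Strategy [16]).** A strategy $\alpha$ maps each disturbance in a given class to a locally integrable input, such that $d=d'$ a.e. on $[0,t]$ implies $\alpha(d)=\alpha(d')$ a.e. on $[0,t]$. It *enforces* $\phi$ if all resulting trajectories satisfy $(x,0)\models\phi$. It is *bound-free* if the class consists of all bounded measurable disturbances.

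Every well-posed causal feedback law defines a strategy. A strategy may also use $f$ and the current value of $d$.

Let $J(\phi,D)$ be the infimum of all $J$ such that some strategy enforces $\phi$ on the class $\|d\|_\infty\le D$ with $\|u\|_\infty\le J$. Put
$$\gamma_{\rm known}(\phi)=\liminf_{D\to\infty}J(\phi,D)/D .$$
Let $\gamma_{\rm free}(\phi)$ be the infimum of all $\gamma\ge0$ such that some bound-free strategy enforces $\phi$ with $\|u\|_\infty\le\gamma\|d\|_\infty+\text{const}$. Clearly $\gamma_{\rm known}(\phi)\le\gamma_{\rm free}(\phi)$.

### C. Problem Statement

There are two objectives:

- Determine which growth rates of $J(\phi,\cdot)$ guarantee a bound-free controller for $\phi^\delta$.
- Construct such a controller with no loss of asymptotic gain.

**Assumption 1.** The maps $f$ and $g$ are bounded and Lipschitz. We write $\bar f=\sup\|f\|$ and let $L\ge1$ bound both $\|g\|$ and the Lipschitz constant of $g$.

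**Assumption 2.** Every $h_\mu$ is $1$-Lipschitz.

Only values on the ball of radius $R_0+1$ matter. Locally Lipschitz data therefore meet both assumptions after composition with the projection onto this ball and rescaling of the $h_\mu$.

We use two classical facts. A parity condition requires that the largest priority occurring infinitely often be even.

**Lemma 1 ([17]).**

i) Every set of infinite words over a finite alphabet that is definable in first-order logic with order is accepted by a finite deterministic parity automaton.

ii) In a parity game on a finite graph without dead ends, from each vertex one of the two players has a memoryless winning strategy.

## III. MAIN RESULTS

Fix $\delta\in(0,1/2]$ and a gain $\kappa>0$. We first translate the task into an automaton, then solve a finite game, and finally execute its moves at a speed set by a barrier function.

### A. A Monitor That Does Not Count Steps

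Let $\theta$ be the smallest positive finite window endpoint in $\phi$, or $\theta=1$ if there is none. Set
$$\eta=\delta/12,\qquad P=\eta\theta .$$

Consider times $0=t_0<t_1<\cdots$ tending to infinity, and call $[t_i,t_{i+1})$ *step* $i$. Group consecutive steps into *blocks*. The grouping is *well timed* if every block lasts between $(1-\eta)P$ and $(1+\eta)P$. The number of steps in a block is unrestricted.

A word $\mathbf w$ lists a set $\ell_i$ of predicates for each step, with a symbol $\#$ after each block. For $i\le i'$, let $\nu(i,i')$ be the number of symbols $\#$ between $\ell_i$ and $\ell_{i'}$. Define $(\mathbf w,i)\models\psi$ by the clauses of Section II-A, with step indices in place of times and two changes:

- $\mu$ holds at $i$ if $\mu\in\ell_i$;
- "$t'\in t+I$" becomes "$i'\ge i$ and $\nu(i,i')P\in I^{\delta/2}$".

**Proposition 1.** Let the grouping be well timed and let $x$ be a signal.

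i) Suppose that $\mu\in\ell_i$ whenever $(x,t)\models\mu$ for some $t$ in step $i$. Then $(x,0)\models\phi$ implies $(\mathbf w,0)\models\phi$.

ii) Suppose that $\mu\in\ell_i$ implies $(x,t)\models\mu^\delta$ for all $t$ in step $i$. Then $(\mathbf w,0)\models\phi$ implies $(x,0)\models\phi^\delta$.

*Proof.* Let $t\le t'$ lie in steps $i$ and $i'$. Put $T=t'-t$ and $\hat T=\nu(i,i')P$. Well-timedness gives
$$(1-\eta)(\hat T-P)\le T\le(1+\eta)(\hat T+P).$$
Let $e\ge\theta$ be a finite endpoint. If $\min\{T,\hat T\}\le2e$, then $\hat T\le3e$ and
$$|T-\hat T|\le\eta\hat T+2P\le5\eta e\le\delta e/2 .$$
Otherwise both $T$ and $\hat T$ exceed $2e$. Applying this to each positive finite endpoint yields
$$\begin{aligned}\mathbf U:&\quad T\in I\ \Rightarrow\ \hat T\in I^{\delta/2}\ \Rightarrow\ T\in I^\delta,\\ \mathbf R:&\quad T\in I^\delta\ \Rightarrow\ \hat T\in I^{\delta/2}\ \Rightarrow\ T\in I.\end{aligned}\tag{2}$$
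Note also that the steps meeting $[t,t']$ are exactly $i,\dots,i'$.

i) We show by induction on $\psi$ that if $\psi$ holds at *some* time $t$ of step $i$, then $(\mathbf w,i)\models\psi$. Predicates and Boolean operators are immediate. For $\mathbf U$, the step containing a witness $t'$ is a witness by (2). For $\mathbf R$, take any $i'$ in the discrete window and any $t'\ge t$ in step $i'$. Then $t'\in t+I$ by (2), and the alternative that holds for $t'$ passes to $i'$ by induction.

ii) We show that if $(\mathbf w,i)\models\psi$, then $\psi^\delta$ holds at *every* time $t$ of step $i$. Again only the temporal cases need an argument. For $\mathbf U$, any $t'\ge t$ in a witnessing step is a witness by (2). For $\mathbf R$, the step $i'$ containing any $t'\in t+I^\delta$ lies in the discrete window by (2), and the alternative that holds for $i'$ passes to $t'$ by induction. ∎

The relation $(\mathbf w,0)\models\phi$ only compares counts of $\#$ with fixed thresholds, so it is first-order definable. By Lemma 1, it is recognized by a deterministic parity automaton. Denote its state set by $Q$, its initial state by $q_0$, and its transitions by $q\cdot\ell$ and $q\cdot\#$.

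We enlarge $Q$ so that a state $q$ entered on reading $\#$ records the largest priority $\mathrm{pr}(q)$ seen in the block just completed. For other states we set $\mathrm{pr}(q)=0$. A word with infinitely many blocks is accepted exactly when the recorded priorities satisfy the parity condition. The set $Q$ does not depend on $\kappa$.

### B. Design of the Reach-and-Stay Sets

Set
$$K=(1+\delta)\kappa,\qquad \tau=\frac{\delta}{16L(1+K)},\qquad \rho=\frac{\delta\tau}{8}.$$
Then
$$LK\tau\le\delta/16,\qquad 2\tau+LK\tau\le\delta/8.\tag{3}$$
Call a measurable $v:[0,\tau]\to\mathbb R^m$ *admissible* if $\|v\|_\infty\le K$. Let $\Phi(s;c,v)$ solve the reference model
$$\frac{d\Phi}{ds}=g(\Phi)v(s),\qquad \Phi(0)=c.$$
The design has three steps.

***Step 1.* Abstraction**: Take a cubic lattice through $x_0$ with spacing $2\rho/\sqrt n$, so that every point lies within $\rho$ of it. Merge all lattice points of norm greater than $R_0+\delta/2$ into one symbol $*$. Let $\mathcal C$ be the resulting finite set.

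For $c\ne*$, choose a finite set $\mathcal V(c)$ of piecewise constant admissible controls such that every admissible endpoint $\Phi(\tau;c,v)$ is within $\rho$ of the endpoint of one of them. Such a set exists because the endpoints form a bounded set and piecewise constant controls are dense in $L^1$.

For $v\in\mathcal V(c)$, let $\Delta(c,v)\subseteq\mathcal C$ be the image of the nonempty set of lattice points $c'$ with
$$\|c'-\Phi(\tau;c,v)\|\le(1+\delta/2)\tau.\tag{4}$$
Label $c$ by $\ell(c)=\{\mu:h_\mu(c)\ge-\delta/2\}$. The symbol $*$ is absorbing, has one dummy control, and has the empty label.

***Step 2.* One block**: Let $S=\mathcal C\times Q$ be the set of *positions*, and let $N=|S|$. For $Y\subseteq S$, define the monotone operator
$$\mathrm{Pre}(Y)=\{(c,q):\exists v\in\mathcal V(c)\ \forall c'\in\Delta(c,v),\ (c',q\cdot\ell(c))\in Y\}.$$
For a target $Y$, define recursively
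$$\begin{aligned}Z_0&=\{(c,q):(c,q\cdot\#)\in Y\},& Z_{i+1}&=Z_0\cap\mathrm{Pre}(Z_i),\\ W_0(Y)&=Z_N,& W_{i+1}(Y)&=\mathrm{Pre}(W_i(Y)).\end{aligned}$$
The sets $Z_i$ decrease, so $Z_N=Z_{N+1}\subseteq\mathrm{Pre}(Z_N)$. Hence the sets $W_i(Y)$ increase, and
$$W_r(Y)=W_N(Y)\quad\text{for all }r\ge N.\tag{5}$$

In each step of a block, the controller chooses $v$ and the environment chooses $c'$. The environment also decides when the block ends, and the automaton then reads $\#$.

**Proposition 2.** Let a block start at position $\mathbf p$.

i) If $\mathbf p\in W_N(Y)$, the controller can make every block of at least $N$ steps end in $Y$, without knowing its length.

ii) If $\mathbf p\notin W_N(Y)$, then for each $r\ge N$ the environment can end the block outside $Y$ after between $r$ and $r+N$ steps.

*Proof.* i) After $\sigma$ steps, keep the position in $W_{(N-\sigma)_+}(Y)$. This is possible by the recursion and the inclusion $W_0\subseteq\mathrm{Pre}(W_0)$. Once $\sigma\ge N$, the position stays in $W_0\subseteq Z_0$.

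ii) By (5), $\mathbf p\notin W_r(Y)$, so in $r$ steps the environment can force a position outside $Z_N$. From a position in $Z_0\setminus Z_i$ with $i\ge1$, it can force the next position outside $Z_{i-1}$. Within $N$ further steps the position is therefore outside $Z_0$, and the environment ends the block. ∎

***Step 3.* Assembly of blocks**: Consider the following *block game*, started at $(x_0,q_0)$. At $\mathbf p$, the controller chooses a set $Y$ with $\mathbf p\in W_N(Y)$. The environment then chooses the next position in $Y$. Position $(c,q)$ has priority $\mathrm{pr}(q)$, and the sets $Y$ have priority $0$.

The choice $Y=S$ is always allowed and $Y=\emptyset$ never is, so Lemma 1 applies. If the controller wins, fix a memoryless winning choice $\mathbf p\mapsto Y(\mathbf p)$.

Define the base speed
$$\lambda_0=\frac{(N+1)\tau}{\eta P}.\tag{6}$$

**Proposition 3.** Suppose that $J(\phi,D)<\kappa D$ and that
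$$\Lambda:=\frac{D}{1+\delta}\ge\max\{\lambda_0,\,8\bar f/\delta\}.$$
Then the controller wins the block game.

*Proof.* Let $\alpha$ enforce $\phi$ for $\|d\|_\infty\le D$ with $\|u\|_\infty\le\kappa D=K\Lambda$. We first use $\alpha$ to choose moves in the abstraction.

Run a copy $\xi$ of (1) under $\alpha$, with step boundaries $t_i=i\tau/\Lambda$. While $c_i\ne*$, we maintain
$$\|c_i-\xi(t_i)\|\le(1+\delta)\tau.\tag{7}$$
This holds initially, since $c_0=x_0$.

On step $i$, give the copy the constant disturbance $\Lambda w$, where $w=(c_i-\xi(t_i))/\tau$. Its norm is at most $D$ by (7). By Definition 2, the response of $\alpha$ on this step is now determined. In the variable $s=\Lambda(t-t_i)$, it has the form $\Lambda\tilde v(s)$ with $\tilde v$ admissible.

The difference $\zeta=\xi-\Phi(\cdot\,;c_i,\tilde v)$ satisfies
$$\zeta(s)=-(\tau-s)w+\int_0^s\Big[(g(\xi)-g(\Phi))\tilde v+\frac{f(\xi)}{\Lambda}\Big].$$
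By (3),
$$\max\|\zeta\|\le(1+\delta)\tau+\frac{\delta}{16}\max\|\zeta\|+\frac{\delta\tau}{8},$$
so $\max\|\zeta\|\le2\tau$. The first term of $\zeta$ vanishes at $s=\tau$, which gives $\|\zeta(\tau)\|\le\delta\tau/4$. Also, $\|\xi-c_i\|\le\delta/8$ throughout the step.

Play a control $v\in\mathcal V(c_i)$ whose endpoint is within $\rho$ of that of $\tilde v$. Every lattice point $c'$ allowed by (4) then satisfies
$$\|c'-\xi(t_{i+1})\|\le\Big(1+\frac\delta2+\frac\delta8+\frac\delta4\Big)\tau\le(1+\delta)\tau .$$
Thus (7) persists if $c_{i+1}\ne*$. If $c_{i+1}=*$, the same estimate gives $\|\xi(t_{i+1})\|>R_0$, and we give the copy zero disturbance from then on.

Whatever the environment does, we obtain a trajectory $\xi$ that satisfies $\phi$. By Assumption 2, the labels $\ell(c_i)$ meet the hypothesis of Proposition 1 i) for $\xi$. Hence every well-timed grouping of these steps gives an accepted word.

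Now suppose that the environment wins the block game, with a memoryless choice $Y\mapsto\beta(Y)\in Y$. Put
$$B(\mathbf p)=\{\beta(Y):\mathbf p\in W_N(Y)\}.$$
Then $\mathbf p\notin W_N(S\setminus B(\mathbf p))$, since otherwise $\beta(S\setminus B(\mathbf p))$ would lie both inside and outside $B(\mathbf p)$.

Apply Proposition 2 ii) against the moves constructed above, with $r=\lceil P\Lambda/\tau\rceil\ge N$. The environment ends each block that starts at $\mathbf p$ inside $B(\mathbf p)$. The positions at block boundaries thus form a play consistent with $\beta$, so the word is rejected.

However, by (6) each block lasts between $P$ and
$$P+(N+1)\tau/\Lambda\le(1+\eta)P.$$
The grouping is well timed, so the word is accepted. This is a contradiction. ∎

### C. Disturbance Rejection Control without a Bound

Suppose that the controller wins the block game. We implement its moves on (1) as follows.

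At the start $t_i$ of a step, round $x(t_i)$ to a nearest lattice point, obtaining $c_i\in\mathcal C$. Select $v\in\mathcal V(c_i)$ as in Proposition 2 i), using the target $Y(\mathbf p)$ chosen at the start of the current block. Set $s(t_i)=0$ and apply
$$\begin{aligned}u&=\lambda\,v(s),\qquad \dot s=\lambda,\qquad \lambda=\lambda_0\max\{1,\rho/H\},\\ H&=2\rho+(1+\delta/8)s-\|x-\Phi(s;c_i,v)\|.\end{aligned}\tag{8}$$
The step ends when $s=\tau$. The $j$-th block ends at the first step boundary at or after time $jP$. The automaton reads $\ell(c_i)$ after each step and $\#$ after each block. If $*$ is reached, set $u=0$ from then on and continue the word with dummy steps of length $\tau/\lambda_0$.

The barrier $H$ describes a tube around the reference motion. When the state approaches its boundary, the controller executes the same motion faster.

**Proposition 4.** Let $d$ be bounded, and put $E(t)=\|f(x(t))+d(t)\|$. Every step with $c_i\ne*$ is well defined and has the following properties.

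i) Its duration lies between $\tau/\max\{\lambda_0,\bar f+\|d\|_\infty\}$ and $\tau/\lambda_0$.

ii) Throughout the step, $\|x-c_i\|\le\delta/8$. Moreover, $c_{i+1}\in\Delta(c_i,v)$.

iii) For every $M\ge\lambda_0$ and every $t$ in the step,
$$\int_{t_i}^t(\lambda-M)_+\le\int_{t_i}^t(E-M)_+ .\tag{9}$$

*Proof.* Initially $H\ge\rho$. On $\{H>0\}$ the closed loop is locally Lipschitz between the finitely many switches of $v$, and $s$ increases strictly. So it has a unique solution there. Along this solution,
$$\|x-\Phi\|<(1+3\delta/8)\tau\le2\tau.\tag{10}$$
By (3) and (10), almost everywhere,
$$\dot H\ge(1+\delta/8)\lambda-E-\lambda LK\|x-\Phi\|\ge\lambda-E .$$

For $M\ge\lambda_0$, the inequality $\lambda>M$ is equivalent to $H<\rho\lambda_0/M$. The nonnegative function $(\rho\lambda_0/M-H)_+$ vanishes at $t_i$, and its derivative is at most $(E-\lambda)\mathbf 1_{\{\lambda>M\}}$. Hence
$$\int_{t_i}^t(\lambda-M)\mathbf 1_{\{\lambda>M\}}\le\int_{t_i}^t(E-M)\mathbf 1_{\{\lambda>M\}},$$
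which proves (9) as long as the solution exists.

Take $M=\max\{\lambda_0,\bar f+\|d\|_\infty\}$. Then (9) gives $\lambda\le M$, so $H\ge\rho\lambda_0/M$. The solution therefore continues until $s=\tau$, and i) follows.

The first claim in ii) follows from (10) and (3). Rounding the final state adds at most $\rho$ to the first bound in (10), which gives (4). ∎

We can now state the main theorem.

**Theorem 1.** Let Assumptions 1 and 2 hold and let $\delta\in(0,1/2]$. There is a constant $C$, depending only on the system, the task $\phi$ and $\delta$, with the following property. Let $\kappa>0$, and suppose that
$$J(\phi,D)<\kappa D\quad\text{for one level }D\ge C(1+\kappa)^{n-1}.\tag{11}$$
Then the controller wins the block game, and the feedback (8) enforces $\phi^\delta$ against every bounded disturbance. It uses neither $f$ nor a disturbance bound, and it makes finitely many steps in finite time. Moreover, $\lambda_0\le C(1+\kappa)^{n-1}$, and for all $t>0$ and $1\le p\le\infty$,
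$$\|u\|_{L^p[0,t]}\le(1+\delta)\kappa\,\big\|\max\{\lambda_0,\|f(x)+d\|\}\big\|_{L^p[0,t]} .\tag{12}$$

*Proof.* Counting lattice points gives
$$N\le|Q|\Big[1+\big(1+\sqrt n\,(R_0+1)/\rho\big)^n\Big].$$
Here $Q$, $\eta$ and $P$ do not depend on $\kappa$, while $\rho=\delta\tau/8$ and $1\le1/\tau\le24L(1+\kappa)/\delta$. Hence (6) gives $\lambda_0=O(\tau^{1-n})$, uniformly in $\kappa$.

Choose $C\ge12\bar f/\delta$ so large that $\lambda_0\le\frac23C(1+\kappa)^{n-1}$ for all $\kappa$. Since $D/(1+\delta)\ge\frac23D$, condition (11) implies the hypotheses of Proposition 3. So the controller wins the block game.

Let $d$ be bounded. By Proposition 4, the steps do not accumulate and each one is a legal move of the abstraction. Each step lasts at most $\tau/\lambda_0=\eta P/(N+1)$. The duration of each block therefore differs from $P$ by at most this amount. Thus the grouping is well timed, and every block has at least $(1-\eta)(N+1)/\eta\ge N$ steps.

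By Proposition 2 i), a block that starts at $\mathbf p$ ends in $Y(\mathbf p)$. The positions at block boundaries follow the winning strategy, so the word is accepted.

If $\mu\in\ell(c_i)$, then none of $c_0,\dots,c_i$ is $*$. By Proposition 4 ii), the state has stayed in the ball of radius $R_0+\delta$, and $h_\mu(x)\ge-\delta$ throughout step $i$. Proposition 1 ii) now gives $(x,0)\models\phi^\delta$.

Finally, $\|u\|\le K\lambda$, where we set $\lambda=\lambda_0$ on dummy steps. Summing over steps extends (9) to $[0,t]$. Taking $M=\max\{\lambda_0,\|E\|_{L^\infty[0,t]}\}$ proves (12) for $p=\infty$. For finite $p$, apply (9) in the identity
$$r^p=\lambda_0^p+p\lambda_0^{p-1}(r-\lambda_0)+p(p-1)\int_{\lambda_0}^\infty M^{p-2}(r-M)_+\,dM,$$
which holds for $r\ge\lambda_0$, with $r=\lambda$ and with $r=\max\{\lambda_0,E\}$. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold.

i) If $n\ge2$ and
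$$\liminf_{D\to\infty}\frac{J(\phi,D)}{D^{n/(n-1)}}=0,$$
then $\gamma_{\rm free}(\phi^\delta)<\infty$ for every $\delta\in(0,1/2]$.

ii) For every $\delta\in(0,1/2]$, $\gamma_{\rm free}(\phi^\delta)\le\gamma_{\rm known}(\phi)$. Consequently,
$$\lim_{\delta\downarrow0}\gamma_{\rm free}(\phi^\delta)=\lim_{\delta\downarrow0}\gamma_{\rm known}(\phi^\delta).$$

*Proof.* i) Along a sequence realizing the lower limit, put $\kappa=1+J(\phi,D)/D$. Then $(1+\kappa)^{n-1}/D\to0$, so (11) holds for some member of the sequence. Apply (12) with $p=\infty$.

ii) Assume $\gamma_{\rm known}(\phi)<\infty$, since otherwise the inequality is trivial. Take $\kappa>\gamma_{\rm known}(\phi)$ and $0<\delta'\le\delta$. Then (11) holds for tolerance $\delta'$ and some large $D$. Hence $\gamma_{\rm free}(\phi^\delta)\le(1+\delta')\kappa$. Let $\delta'\downarrow0$ and $\kappa\downarrow\gamma_{\rm known}(\phi)$.

For $\delta\le1/6$, the task $(\phi^\delta)^\delta$ implies $\phi^{3\delta}$. Applying the inequality just proved to $\phi^\delta$ gives
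$$\gamma_{\rm known}(\phi^{3\delta})\le\gamma_{\rm free}(\phi^{3\delta})\le\gamma_{\rm known}(\phi^\delta).$$
Both limits exist in $[0,\infty]$ by monotonicity, so they are equal. ∎

**Remark 1.** Part i) also constrains controllers that know the bound. For example, growth of order $D\log D$ for $\phi$ drops to $O(D)$ under an arbitrarily small relaxation. To enforce a given task exactly, one applies Theorem 1 to the tightened task whose relaxation it is. Condition (11) is then required of the tightened task.

**Remark 2.** Suppose that $g$ has a right inverse of norm at most $\gamma$ on the workspace, and that some Lipschitz path from $x_0$ inside the workspace satisfies $\phi$. A strategy can follow this path exactly, so $\gamma_{\rm known}(\phi)\le\gamma$. Corollary 1 thus covers every such task for fully actuated systems. It also applies when $g$ loses rank, or when some coordinates are uncontrolled and the task requires reacting to them.

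## IV. EXAMPLES

This section shows that neither the exponent nor the timing tolerance can be improved upon by dropping it or weakening the growth condition to a larger power. In both examples $f=0$, $x_0=0$ and $x=(y,z)$ with $y\in\mathbb R$.

### A. The Exponent Is Sharp

A tube of width $w$ can have length of order $w^{-(n-1)}$ inside a bounded set. We offer the controller infinitely many such tubes and force it to choose one before it sees how large the disturbance is.

Let $n\ge2$. For $j\ge1$, put $w_j=2^{-j^2-3}$ and tile the box
$$[2,3]\times[2^{-j},2^{1-j}]\times[0,1]^{n-2}$$
by cubes of side $8w_j$. Order the cubes in a snake, layer by layer in increasing $y$, so that consecutive cubes share a face.

Draw a curve $\Gamma_j$ that enters the first cube at the center of its face on $y=2$, passes through the centers of the successive shared faces, and leaves the last cube at the center of its face on $y=3$. In each cube it is a segment or a quarter circle of radius $4w_j$, orthogonal to both faces. Extend it parallel to the $y$-axis over $0\le y\le2$ and $y\ge3$, and reflect it in $y=0$.

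Parametrize $\Gamma_j$ by arc length $s$, oriented from negative to positive $y$. It is $C^1$, has curvature at most $1/(4w_j)$, and its length inside the box is at least
$$l_j=2^{(n-1)j^2-j-1}.$$

Within a cube, the normal discs of radius $2w_j$ are disjoint and meet the boundary of the cube only at the two ends. The normal discs along $\Gamma_j$ thus form a tube $\mathcal T_j$, and different tubes are disjoint. Each point of $\mathcal T_j$ is uniquely $\Gamma_j(s)+e$ with $e\perp\Gamma_j'(s)$ and $\|e\|\le2w_j$, and $\|e\|$ is its distance to the curve. Differentiating the orthogonality relation along a motion gives
$$\dot s=\frac{\langle\dot x,\Gamma_j'(s)\rangle}{1-\langle e,\Gamma_j''(s)\rangle},\tag{13}$$
with denominator in $[1/2,3/2]$.

Let $\Pi(x)$ be the projection orthogonal to $\Gamma_j'(s)$ in $\mathcal T_j$, and orthogonal to the $y$-axis elsewhere. Define
$$\omega(x)=\max\Big\{0,\ 1-|y|,\ \sup_j\big(w_j-\mathrm{dist}(x,\Gamma_j)\big)\Big\},\qquad g=\omega\Pi .$$

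The function $\omega$ is $1$-Lipschitz and at most $1$. On $|y|<2$, the projection $\Pi$ is constant. A point with $|y|>1$ and $\omega>0$ lies inside some $\mathcal T_j$, where $\omega\le w_j$ and $\Pi$ is locally $(1/w_j)$-Lipschitz by (13). So $g$ is locally $2$-Lipschitz on $\{\omega>0\}$. Since $\|g\|=\omega$, it is $2$-Lipschitz everywhere, and Assumption 1 holds.

The task is $\phi=\mathbf G_{[0,1]}\mu$, with $h_\mu=3-|y|$ and $R_0=n+3$.

**Theorem 2.** For this system and task,
$$J(\phi,D)\le D^{n/(n-1)+o(1)}\quad\text{as }D\to\infty.$$
However, no bound-free strategy enforces $\phi^{1/2}$, whatever the size of its inputs.

*Proof.* Suppose that $D\ge1$ is known, and take the least $j$ with $l_j\ge D$. Up to time $1/(2D)$ we have $|y|\le1/2$ and $\omega\ge1/2$. During this time, an input of size $O(D)$ cancels the $z$-component of $d$ and moves $z$ in a straight line onto $\Gamma_j$.

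Afterwards apply $u=-d/\omega(x)$. The state stays on $\Gamma_j$, where $\omega\ge w_j$, and moves along it at speed at most $D$. It cannot pass $|y|=3$ by time $1$. Hence $J(\phi,D)=O(D/w_j)$. Minimality of $j$ gives $(n-1)j^2=(1+o(1))\log_2D$, which proves the first claim.

Now fix a bound-free strategy. We construct $d$ in finitely many constant pieces, each depending on the state at its start. By Definition 2, this defines one bounded signal. We use the fact that $d$ can move the state along any segment in $\{g=0\}$, regardless of $u$, because solutions of (1) are unique.

First apply $d=(16,0)$ for time $1/8$. On $|y|\le2$ the input does not affect $y$, so the state reaches $y=2$.

On this hyperplane, $g$ vanishes outside the discs of radius $w_j$ around the curves. If the state lies in none of the closed discs, move it straight toward $(2,0)$ within time $1/8$, stopping at the first closed disc it meets. If it meets any, there is a first one, since the discs lie in $z_1>0$ and accumulate only at $z_1=0$. If it meets none, push it on along the $y$-axis, where $g=0$, to $y=4$ within a further time $1/4$.

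It remains to treat a state in $\mathcal T_j$ with $y=2$ and $\|e\|\le w_j$. Now that $j$ is known, choose a large $D'$ and repeat two moves.

1. Let $s_0$ be the current value of $s$, and apply $d=D'\Gamma_j'(s_0)$ for time $w_j/(2D')$. Since $g=0$ where $\|e\|\ge w_j$ in this part of the tube, we keep $\|e\|\le3w_j/2$. The input does not contribute to (13). Hence $|s-s_0|\le w_j$, the tangent turns by at most $1/4$, and $\dot s\ge\frac23D'\cos\frac14\ge D'/2$.
2. If $\|e\|>w_j$, move the state radially back to $\|e\|=w_j$ at speed $D'$. This path lies in $\{g=0\}$ and leaves $s$ unchanged.

Each round lasts at most $w_j/D'$ and increases $s$ by at least $w_j/4$. For large enough $D'$, finitely many rounds bring the state to $y=4$ within time $1/4$.

In every case $y$ reaches $4$ by time $1/2$, which violates $\phi^{1/2}$. ∎

### B. The Timing Tolerance Is Needed

Consider the planar system
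$$\dot y=\chi(y)u_1+d_1,\qquad \dot z=u_2+d_2,$$
where $\chi(y)=\min\{1,(|y|-3)_+\}$. Let $R_0=5$, and take
$$h_{\mu_1}=-1-z,\qquad h_{\mu_2}=z-1,$$
$$h_{\mu_3}=\max\big\{\min\{-1-z,\,1-y\},\ \min\{z-1,\,1+y\}\big\}.$$
The task is
$$\phi=\mathbf F_{[0,1]}\Big(\mu_1\wedge\big((\mathbf F_{[3,3]}\mu_3)\,\mathbf U_{[0,1]}\,\mu_2\big)\Big).$$
It asks $z$ to swing from $-1$ to $1$, and $\mu_3$ to hold for the duration of that swing three time units later.

**Theorem 3.** For this system and task, $J(\phi,D)\le9D$ for all $D\ge1$. If the windows are kept exact, no bound-free strategy enforces $\phi$, even when the predicates and the workspace are relaxed by $1/2$.

*Proof.* Suppose that $D$ is known. Use $u_1=0$ until $|y|$ first equals $4$, and $u_1=-d_1$ afterwards. Then $|y|\le4$ and $|\dot y|\le D$.

Use $u_2$ to cancel $d_2$ and to move $z$ at speed $8D$ from $0$ to $-1$, then to $1$, and back to $0$. The swing occupies $[\frac1{8D},\frac3{8D}]$. At time $3$, move $z$ at the same speed to $1$ if $y(3)\ge0$ and to $-1$ otherwise, and hold it there.

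On $[3,3+\frac3{8D}]$, the coordinate $y$ changes by at most $3/8$. So $\mu_3$ holds on $[3+\frac1{8D},3+\frac3{8D}]$, and $\phi$ is satisfied with $\|u\|_\infty\le9D$.

Now fix a bound-free strategy and let $d=0$ on $[0,2]$. The resulting $z$ is uniformly continuous there. Choose $\epsilon>0$ such that $|z(t')-z(t)|<1$ whenever $t,t'\in[0,2]$ and $|t'-t|<\epsilon$. After time $2$, let $d_2=0$ and choose the bounded $d_1$ that produces
$$y(t)=2\sin\big(2\pi(t-2)/\epsilon\big).$$
The input cannot interfere, since $\chi(y)=0$ for $|y|\le3$.

Satisfaction of the relaxed task would require times $t\le t'\le2$ with $z(t)\le-1/2$ and $z(t')\ge1/2$, so $t'-t\ge\epsilon$. Throughout $[t+3,t'+3]$ the state would have to lie in
$$\{z\le-\tfrac12,\ y\le\tfrac32\}\ \cup\ \{z\ge\tfrac12,\ y\ge-\tfrac32\}.$$
These two closed sets are disjoint, so the state would stay in one of them. This is impossible, because $y$ takes both values $\pm2$ on that interval. ∎

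## V. CONCLUSION

We compared STL control with and without a known disturbance bound, for Lipschitz control-affine systems with additive disturbances on a bounded workspace. In dimension $n\ge2$, if the input needed with a known bound is $o(D^{n/(n-1)})$, then the bound can be discarded at the price of an arbitrarily small tolerance in space and timing. A single barrier controller then achieves linear input growth, with any slope above the known-bound gain. The examples show that the exponent is sharp and that the timing tolerance cannot be removed.

The construction is not computationally light. It needs the full state, the map $g$ and a grid whose size is exponential in $n$, and the offset $\lambda_0$ can be very large. Whether smoother input matrices have a larger critical exponent remains open.
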